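# Online Feature Selection with a Budget Linear in the ℓ₁ Norm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An online feature selection algorithm keeps a small number of weights and forgets the rest. We ask how many features it must remember to learn as well as the unrestricted Perceptron. Suppose that a fixed stream of $T$ examples in the Euclidean unit ball is separated with margin one by a vector $u$ with $\|u\|_1\le R$. Truncation, like every deterministic method, needs $\Omega(R^2)$ features. We give a randomized algorithm that stores only $O(R\min\{R,\sqrt{\ln T}\})$ features and makes $O(\|u\|_2^2)$ mistakes in expectation, in any dimension. For $T\ge R^5$ this budget is optimal up to a constant factor, even among learners that have unlimited memory and need only predict with a sparse classifier. For Lipschitz convex losses, the same algorithm attains the minimax regret $\Theta(R\sqrt T+RT/B)$ with $O(B)$ stored features.

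**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** Feature Selection, Online Learning, Stream Sampling

## 1. INTRODUCTION

A linear model with few features is cheap to store, quick to evaluate and easy to inspect. Hoi, Wang, Zhao and Jin [10] introduced *Online Feature Selection* (OFS) to learn such a model from a stream. After each update, their algorithms retain the $B$ largest weights and erase the others.

This imposes two restrictions at once: the classifier is sparse, and the learner has no record of the features outside it. The second looks the more serious. A feature may prove useful only through many small contributions, each of which is erased before the next arrives. The mistake bound of [10] does not reveal the cost of this forgetting, since it requires a budget that grows with the dimension.

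We show that forgetting costs only a constant factor in the worst-case budget, provided that the learner randomizes. The table gives the required budgets against comparators with $\|u\|_1\le R$.

| Goal | Deterministic learners | Randomized learners (this paper) |
|---|---|---|
| $O(\Vert u\Vert_2^2)$ mistakes at margin one, $T\ge R^5$ | $\Omega(R^2)$ | $\Theta(R\min\{R,\sqrt{\ln T}\})$ |
| $O(R\sqrt T)$ regret | $\Omega(T)$ | $\Theta(\sqrt T)$ |

The upper bounds count everything stored between trials, while the lower bounds count only the features in the classifier. For example, if a unit vector with $k$ nonzero entries has margin $\gamma$, then $O(\sqrt{k\ln T}/\gamma)$ stored features suffice for $O(1/\gamma^2)$ mistakes. This can be far fewer features than the target itself uses.

Section 2 discusses earlier work. Section 3 gives the algorithm and its analysis, Section 4 proves the lower bounds, and Section 5 concludes.

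## 2. RELATED WORK

This work draws on online feature selection, sparse approximation and stream sampling.

The unrestricted Perceptron makes at most $\|u\|_2^2$ mistakes [13]. The truncation methods of [10] have been refined with second-order information [18] and adaptive subgradients [19]. These methods are deterministic, so the barrier in Section 3.2.1 applies to them. Truncated gradient [11] has regret bounds but no hard budget.

Sketching methods [1, 17] combine a hashed weight vector with a list of heavy features. The recovery theorem of Tai et al. [17] uses dimension $O(\epsilon^{-4}\log^3(d/\delta))$ for coordinate error $\epsilon\|w_*\|_1$, and its online version assumes a non-adversarial order. A random projection preserves the margin in $O(\|u\|_2^2\log T)$ dimensions (see [4]), but produces a dense classifier. Online sparse regression [7] restricts the attributes observed rather than those remembered. We know of no earlier worst-case guarantee for OFS with $o(R^2)$ stored features.

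Sparsifying a *given* predictor by sampling is Maurey's method; see Shalev-Shwartz, Srebro and Zhang [15]. It suggests the right budget, but needs the dense predictor as input. Our main contribution is to reach that budget online without ever holding a dense predictor.

Several ingredients are borrowed. Sample-and-hold counters come from [6, 9] and were extended to deletions in [8]. We use the signed version of Cohen, Cormode and Duffield [3], and Lemma 2(a) is their invariant. Making room by decreasing all counters is due to Misra and Gries [12]. Lemma 1 is a description-length argument of the kind used in adaptive data analysis [5] and robust streaming [2]. Finally, the experts problem with bounded memory is studied in [14, 16]. Our audit counters resemble the passive experts of Peng and Rubinstein [14], which are sampled without influencing the rest of the pool.

## 3. ONLINE FEATURE SELECTION

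### 3.1 Problem Setting

The sequence $(x_1,y_1),\dots,(x_T,y_T)$ is arbitrary but fixed in advance, with $x_t\in\mathbb R^d$, $\|x_t\|_2\le1$ and $y_t\in\{-1,+1\}$. The learner presents $w_t$ before seeing $x_t$, and makes a mistake if $y_tw_t^\top x_t\le0$. We write $M$ for the number of mistakes and
$$L(u)=\sum_{t=1}^T(1-y_tu^\top x_t)_+ .$$

A learner has *budget* $B$ if, apart from its parameters, it carries at most $B$ pairs (feature index, real number) from one trial to the next, and $w_t$ is supported on those indices. As in [10], it may work with the whole current example during an update.

### 3.2 Algorithms

#### 3.2.1 Why Truncation Is Not Enough

Consider any deterministic learner with $\|w_t\|_0\le B\le R^2/4$. Take $d=2B$ and $u=\frac{R}{2B}\mathbf 1$. Let $y_t=1$, and let $x_t$ equal $1/\sqrt B$ on $B$ coordinates where $w_t$ vanishes and zero elsewhere. Then $u^\top x_t=R/(2\sqrt B)\ge1$, yet every trial is a mistake. Since the learner is deterministic, this sequence can be fixed in advance.

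A learner that knew a margin-one separator $u$ could do better. It could keep coordinate $j$ with probability $\min\{1,B|u_j|/R\}$ and rescale to remove the bias. By Hoeffding's inequality, it would misclassify a given example with probability at most $e^{-2B^2/R^2}$.

There are two obstacles to doing this while learning. Resampling after every update accumulates noise. Moreover, the sample determines which examples are mistakes, so the updates depend on the noise even when the stream is fixed.

#### 3.2.2 A Sample-and-Hold Approach

We first replace each $x$ by $(x,-x)/\sqrt2$. A comparator $u$ becomes the nonnegative vector $\sqrt2(u_+,u_-)$, with the same predictions and with both norms multiplied by $\sqrt2$. A classifier $(w',w'')$ acts on the original features as $(w'-w'')/\sqrt2$, which is at least as sparse.

The algorithm has integer parameters $B,q\ge1$. Put
$$\Lambda=3+\ln q,\qquad \theta=\Lambda^{-1/2},\qquad \varepsilon=\min\Big\{\frac{\sqrt\Lambda}{B},\frac1{\sqrt B}\Big\}.$$
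A counter $c\ge0$ absorbs an increment $g\in\mathbb R$ by the rule
$$\mathrm{Hold}(c,g)=\begin{cases}(c+g)_+&\text{if }c>0,\\ (g-\theta\xi)_+&\text{if }c=0,\end{cases}$$
where $\xi$ is a fresh exponential variable of mean one.

The state contains a set $K$ of *kept* features and a weight vector $b$ supported on $K$. Every other feature $j$ has a *trial counter* $c_j$ and an *audit counter* $s_j$. Zero counters are not stored. Initially $K=\emptyset$ and $b=c=s=0$. The classifier is
$$w=b+\theta\,\mathbf 1_{\{j:\,c_j>0\}}.\tag{1}$$

The two counters have different jobs. Trial counters take part in prediction, so they cannot grow much in total during mistakes, and this limits the demand for space. Audit counters take no part in prediction, so the choice of updates cannot single them out for erasure.

**Algorithm 1** Update$(a)$

1. *Count.* For each $j\notin K$, set $c_j\leftarrow\mathrm{Hold}(c_j,a_j)$ and $s_j\leftarrow\mathrm{Hold}(s_j,a_j)$, with independent randomness.
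2. *Promote.* Move each $j$ with $\max\{c_j,s_j\}\ge\theta$ into $K$ with weight zero, and delete its counters.
3. *Learn.* Set $b_j\leftarrow b_j+a_j$ for all $j\in K$.
4. *Shrink.* Let $n\ge0$ be the least integer such that at most $B$ trial counters exceed $\tau=n\theta/B$. Subtract $\tau$ from all trial and audit counters, stopping at zero.
5. *Flush.* If $|K|+\|s\|_0>4B$, let $\rho$ be the $(B+1)$-st largest $|b_j|$, or zero if there is none. Then set $b_j\leftarrow\operatorname{sgn}(b_j)(|b_j|-\rho)_+$ for all $j$, $K\leftarrow\operatorname{supp}b$, and $c=s=0$.

**Algorithm 2** OFS via Sample-and-Hold

Set $q=T$. In trial $t$, predict with (1). After a mistake, call Update$(y_tx_t)$.

After every update, $\|c\|_0\le B$ and $|K|+\|s\|_0\le4B$, so the budget is $5B$ on every run. All counters are below $\theta$ after Step 2, so $n\le B$ and $\tau\le\theta$.

**THEOREM 1.** *For every $u\in\mathbb R^d$, Algorithm 2 satisfies*
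$$\mathbb EM\le L(u)+184\,\|u\|_2\sqrt{\mathbb EM}+240\,\varepsilon\|u\|_1\,\mathbb EM .$$
*In particular, if $\|u\|_1\le R$ and $B\ge480R\min\{480R,\sqrt{3+\ln T}\}$, then*
$$\mathbb EM\le4L(u)+O(\|u\|_2^2).$$

The algorithm needs no knowledge of $u$ or its norms.

### 3.3 Analysis

We analyze Algorithm 1 under a more general source of updates. A *driver with $q$ options* has fixed sets $D_1,\dots,D_T$, each containing at most $q$ vectors of the unit ball. It sees the current classifier $w^{(k)}$ and either stops or calls Update$(a_k)$ for some $a_k\in D_k$. Its choice is a function of $w^{(1)},\dots,w^{(k)}$ and an independent random seed. In this subsection $M\le T$ is the number of updates.

**PROPOSITION 1.** *For any driver with $q$ options, let*
$$Q=\mathbb E\sum_{k\le M}\big(a_k^\top w^{(k)}+6\big).$$
*Then $Q\ge\mathbb EM$, and every fixed $u\ge0$ satisfies*
$$\mathbb E\sum_{k\le M}u^\top a_k\le52\,\|u\|_2\sqrt Q+27\,\varepsilon\|u\|_1Q .$$

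For signed comparators in the original space, the constants therefore become at most $75$ and $40$.

**Epochs and schedules.** The flushes divide the updates into *epochs*. Fix a nonempty epoch, and condition on the driver's seed and on everything before the epoch. This information determines whether the epoch occurs. Expectations in Lemmas 1–4 are conditional on it.

At the start of the epoch all counters are zero and $|K|\le B$. Sums over $j$ will range over the features outside $K$ at that time. Number the updates of the epoch from one, and draw in advance the exponentials $\xi_{k,j}$ and $\xi'_{k,j}$ for the trial and audit counters.

A *schedule* is a list $\pi=((a_1,n_1),\dots,(a_m,n_m))$ with $m\ge1$, where each $a_k$ belongs to the driver's set for that update and $n_k\in\{0,\dots,B\}$. Put $\tau_k=n_k\theta/B$ and
$$\ell(\pi)=\sum_{k=1}^m(\Lambda+n_k/4).$$
Let $\Pi$ be the random schedule that the epoch actually follows.

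A fixed schedule gives feature $j$ a deterministic walk with steps
$$a_{1,j},\ -\tau_1,\ \dots,\ a_{m,j},\ -\tau_m .$$
The *height* of the walk starts at zero and changes by $z\mapsto(z+g)_+$ at a step $g$. The two *free counters* start at zero and follow Hold along the entire walk, without ever being deleted. We call $j$ *promoted* at the first $k$ for which a free counter is at least $\theta$ just after the step $a_{k,j}$. Define the following variables.

- $X_j=\min\{1,c_j/\theta\}$ and $X'_j=\min\{1,s_j/\theta\}$, evaluated at promotion, or at the end if $j$ is never promoted. Let $V_j=\max\{X_j,X_j'\}$, which equals one for promoted features.
- $A_j$ indicates that $j$ is never promoted and ends with $c_j>0$. Define $A'_j$ likewise with $s_j$.
- $\theta Z_j$ is the height just before the promoting update, or at the end if there is none.
- $r_{k,j}=c_j^{\rm new}-c_j^{\rm old}-a_{k,j}\mathbf 1[c_j^{\rm old}>0]$, for the free trial counter at the step $a_{k,j}$. Note that $0\le r_{k,j}\le|a_{k,j}|$.

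These variables are defined for all schedules on one probability space, and at $\pi=\Pi$ they describe the real epoch. For fixed $\pi$ they are independent across features. The first lemma transfers estimates from fixed schedules to $\Pi$.

**LEMMA 1.** *If $\mathbb Ee^{Y(\pi)}\le1$ for every fixed $\pi$, then $\mathbb E\,Y(\Pi)_+\le\mathbb E\,\ell(\Pi)$.*

PROOF. Since $qe^{-\Lambda}\sum_{n\ge0}e^{-n/4}<1/3$, we have $\sum_\pi e^{-\ell(\pi)}\le\sum_{m\ge1}3^{-m}=1/2$. Also $\mathbb Ee^{Y(\pi)_+}\le2$. Jensen's inequality gives
$$\exp\mathbb E\big[Y(\Pi)_+-\ell(\Pi)\big]\le\sum_\pi e^{-\ell(\pi)}\,\mathbb Ee^{Y(\pi)_+}\le1.\qquad\square$$

**LEMMA 2.** *Fix a schedule.*

*(a) When the height is $z$, each free counter has the law of $(z-\theta\xi)_+$.*

*(b) $\Pr(Z_j>1+v)\le e^{-v}$ for $v\ge0$.*

*(c) For each choice of sign, $\mathbb Ee^{Y^\pm}\le1$, where*
$$Y^\pm=\sum_{k,j:\ 0<\pm a_{k,j}\le\theta}\Big(\frac{r_{k,j}}\theta-\frac{2a_{k,j}^2}{\theta^2}\Big).$$

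PROOF. On the interval of levels crossed by each upward step, place an independent Poisson process of marks with rate $1/\theta$. Erase a mark when the walk next falls to its level or below. The distance from the walk down to the lowest surviving mark, taken to be zero if there is none, evolves exactly by Hold.

At any time, the portions of upward steps that have not been undercut tile the interval from the running minimum to the current position. This interval has length $z$, which proves (a).

For (b), let $k^*$ be the first update after which the height exceeds $(1+v)\theta$. If $Z_j>1+v$, then $k^*$ exists and $j$ is still unpromoted after it. The free audit counter is then below $\theta$. By (a), this has probability at most $e^{-v}$.

For (c), $r_{k,j}$ vanishes unless its step creates or erases a mark. That event has probability at most $p=|a_{k,j}|/\theta$. The creation events are independent. So are the erasure events, because distinct downward steps undercut disjoint deterministic portions of the upward steps. For $p\le1$ and an indicator $I$ with mean at most $p$,
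$$\mathbb Ee^{pI}\le1+p(e^p-1)\le e^{2p^2}.$$
Multiplying these bounds proves (c). □

Let $\psi(z)=\min\{z,z^2\}$.

**LEMMA 3.** *In the real epoch,*
$$\theta\,\mathbb E\sum_{k,j}r_{k,j}\le2\,\mathbb Em+2\theta^2\,\mathbb E\ell,\tag{2}$$
$$\mathbb E\sum_jV_j\le3\,\mathbb E\sum_jX_j+5\,\mathbb E\ell,\tag{3}$$
$$B\Pr(\text{the epoch ends in a flush})\le\mathbb E\sum_jV_j+5\,\mathbb E\ell,\tag{4}$$
$$\mathbb E\sum_j\psi(Z_j)\le44\,\mathbb E\sum_jV_j+88\,\mathbb E\ell.\tag{5}$$

PROOF. If $|a_{k,j}|>\theta$, then $\theta r_{k,j}\le a_{k,j}^2$. Hence $\theta\sum r_{k,j}\le2m+\theta^2(Y^++Y^-)$, and Lemmas 1 and 2(c) give (2).

For a fixed schedule, $X_j$ and $X'_j$ lie in $[0,1]$ and, by symmetry, have the same mean $\mu$. Put $W=(X_j'-2X_j)/5$. Then $\mathbb EW=-\mu/5$ and $\mathbb EW^2\le(\mu+4\mu)/25$, so
$$\mathbb Ee^W\le1+\mathbb EW+\mathbb EW^2\le1.$$
Independence and Lemma 1 give $\mathbb E\big(\sum_j(X'_j-2X_j)\big)_+\le5\,\mathbb E\ell$ in the real epoch. Since $V_j\le X_j+X_j'$, this proves (3).

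The same estimate holds for $A_j,A_j'$. Just before a flush, $|K|\le B+\sum_jV_j$, $\sum_jA_j\le B$, and $|K|+\sum_jA'_j>4B$. Therefore
$$B<\sum_jV_j+\sum_j(A_j'-2A_j)$$
whenever a flush occurs, which proves (4).

For (5), we first show that for a fixed schedule
$$\mathbb Ee^{\psi(Z_j)/2}\le1+11\,\mathbb EV_j.\tag{6}$$
Suppose that the height is at least $2\theta$ after some update. By Lemma 2(a), $j$ is promoted with probability at least $1-1/e$. By Lemma 2(b), the left side of (6) is at most $2\sqrt e$. Thus (6) holds.

Otherwise $Z_j<2$, and the final height is $\zeta\theta$ for some $\zeta<2$. In this case
$$e^{\psi(Z_j)/2}\le1+Z_j^2\le1+4V_j+\zeta^2.$$
With probability at least $1-e^{-\zeta/2}\ge0.3\zeta$, the free trial counter ends at $\zeta\theta/2$ or more, which implies $V_j\ge\zeta/2$. So $\zeta^2\le7\,\mathbb EV_j$, and (6) holds again.

By (6) and Jensen's inequality, $\mathbb Ee^{\psi(Z_j)/44}\le e^{\mathbb EV_j/2}$. Since $V_j\in[0,1]$, we also have $\mathbb Ee^{-V_j}\le e^{-\mathbb EV_j/2}$. Cauchy–Schwarz now gives $\mathbb Ee^{\psi(Z_j)/88-V_j/2}\le1$. Independence and Lemma 1 yield (5). □

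Lemma 3 controls sums over features. It leaves open that the dependence of the schedule on the sample does all its damage to one important feature. The audit counters rule this out.

**LEMMA 4.** *In the real epoch, $\mathbb EZ_j\le2$ for every $j$.*

PROOF. Rerun the process from the start of the epoch with the same random inputs, holding $s_j$ at zero and disabling Step 5, until the driver stops. The resulting schedule $\Pi^\circ$ is independent of $(\xi'_{k,j})_k$.

In the real run, $s_j$ affects the rest of the state only through the promotion test for $j$ and the flush test. Hence $\Pi$ and $\Pi^\circ$ agree on every update of the epoch before the promotion of $j$.

Let $k^*$ be the first update of $\Pi^\circ$ after which the height of $j$ exceeds $(1+v)\theta$. If $Z_j(\Pi)>1+v$, then $k^*$ exists, the two schedules agree through $k^*$, and the free audit counter for $\Pi^\circ$ is below $\theta$ after $k^*$. Conditionally on $\Pi^\circ$, Lemma 2(a) bounds the probability of this last event by $e^{-v}$. Integrating over $v\ge0$ proves the claim. □

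PROOF OF PROPOSITION 1. We now sum over epochs. Let $\bar X,\bar\psi,\bar n,\bar\ell$ be the expected totals of $X_j,\psi(Z_j),n_k,\ell$ over the whole run. Let $\bar M=\mathbb EM$, let $\bar F$ be the expected number of flushes, and let $b^*$ be the final value of $b$.

*Step 1: a potential bound.* Consider
$$\Phi=\tfrac12\|b\|_2^2+\theta\sum_jc_j .$$
By (1), Count and Learn together increase $\Phi$ by at most $a_k^\top w^{(k)}+\frac12+\theta\sum_jr_{k,j}$. The other operations decrease it as follows.

- Deleting the trial counter of $j$, at promotion or at the end of the epoch, removes at least $\theta^2X_j$. For this accounting we also delete the counters at the end of the run.
- Shrink removes at least $\theta^2(n_k-1)$. Indeed, if $n_k\ge1$, more than $B$ trial counters exceed $(n_k-1)\theta/B$, and each loses at least that amount.
- Thresholding $b$ in a flush removes at least $B\rho^2/2$.

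Sum these changes and apply (2) to obtain
$$\tfrac12\mathbb E\|b^*\|_2^2+\tfrac B2\mathbb E\sum\rho^2+\theta^2(\bar X+\bar n)\le(Q-6\bar M)+\big(\tfrac52+\theta^2\big)\bar M+2\theta^2\bar\ell .$$
Since $\theta^2\bar\ell=\bar M+\theta^2\bar n/4$ and $\theta^2\le1/3$,
$$\tfrac12\mathbb E\|b^*\|_2^2+\tfrac B2\mathbb E\sum\rho^2+\theta^2\bar X+\tfrac12\theta^2\bar n+\bar M\le Q.\tag{7}$$
In particular, $\bar M\le Q$ and $\theta^2(\bar X+\bar\ell)\le Q$. Inequalities (3)–(5) then give
$$\theta^2B\bar F\le10Q,\qquad\theta^2\bar\psi\le308Q.\tag{8}$$

*Step 2: the forgotten increments.* The sum of the steps of a walk is at most its height. So in each epoch, the part of $\sum_ka_{k,j}$ that is not added to $b_j$ is at most $\theta Z_j+\sum_k\tau_k$. A flush changes each weight by at most $\rho$. Because $u\ge0$,
$$\sum_{k\le M}u^\top a_k\le u^\top b^*+\sum_{\rm epochs}\sum_j\theta u_jZ_j+\|u\|_1\Big(\sum\tau+\sum\rho\Big).\tag{9}$$
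By (7), $\mathbb E\,u^\top b^*\le\|u\|_2\sqrt{2Q}$.

*Step 3: the first epoch.* Fix $\alpha>0$. If $u_j>\alpha\theta$, Lemma 4 gives $\theta u_j\mathbb EZ_j\le2u_j^2/\alpha$. If $u_j\le\alpha\theta$, then considering $Z_j\le1$ and $Z_j>1$ separately gives
$$\theta u_jZ_j\le u_j^2/\alpha+\alpha\theta^2\psi(Z_j).$$
By (8), the expected contribution of the first epoch to the double sum in (9) is at most
$$\inf_{\alpha>0}\big(2\|u\|_2^2/\alpha+308\alpha Q\big)\le50\|u\|_2\sqrt Q .$$

*Step 4: the remaining terms.* Every later epoch follows a flush. By Lemma 4, the remaining terms of (9) have expectation at most $\|u\|_1S$, where
$$S=2\theta\bar F+\mathbb E\sum\tau+\mathbb E\sum\rho .$$
We have $\mathbb E\sum\tau=\theta\bar n/B$, and Cauchy–Schwarz with (7) gives $\mathbb E\sum\rho\le\sqrt{2\bar FQ/B}$. By (7) and (8),
$$S\le\frac{(20+2+\sqrt{20})\,Q}{\theta B}\le\frac{27\sqrt\Lambda}{B}\,Q .$$
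If $B<\Lambda$, use instead $\bar F\le\bar M\le Q$ and $\tau\le\theta\le B^{-1/2}$, which give $S\le5Q/\sqrt B$. In both cases $S\le27\varepsilon Q$. Adding the bounds of Steps 2–4 completes the proof. □

PROOF OF THEOREM 1. Choosing the next misclassified example of a fixed stream is a driver with $T$ options. Each update has $a_k^\top w^{(k)}\le0$, so $Q\le6\,\mathbb EM$. Also $\sum_ku^\top a_k\ge M-L(u)$. Proposition 1, with the constants $75$ and $40$, gives the first inequality.

The condition on $B$ ensures $240\varepsilon\|u\|_1\le1/2$. Then $\mathbb EM\le2L(u)+368\|u\|_2\sqrt{\mathbb EM}$, which implies $\mathbb EM\le4L(u)+368^2\|u\|_2^2$. □

### 3.4 Lipschitz Losses

Now let the loss of a vector $w$ in trial $t$ be $f_t(w^\top x_t)$, where $f_t:\mathbb R\to\mathbb R$ is convex, 1-Lipschitz and fixed in advance.

**Algorithm 3** OFS for Lipschitz Losses

Set $q=2$ and $\eta=R/\sqrt T+160R/B$. In trial $t$, play $\eta w_t$, with $w_t$ given by (1). Take $g_t\in\partial f_t(\eta w_t^\top x_t)$, draw $\sigma_t\in\{-1,+1\}$ with mean $-g_t$, and call Update$(\sigma_tx_t)$.

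**THEOREM 2.** *Algorithm 3 has budget $5B$, and for every $u$ with $\|u\|_1\le R$,*
$$\mathbb E\sum_tf_t(\eta w_t^\top x_t)-\sum_tf_t(u^\top x_t)=O\Big(R\sqrt T+\frac{RT}B\Big).$$

PROOF. The driver has the two options $\pm x_t$, so $M=T$ and $\varepsilon\le2/B$. By convexity, the regret is at most $\mathbb E\sum_t\sigma_t(u-\eta w_t)^\top x_t$. Proposition 1 bounds this by
$$75R\sqrt Q+\frac{80R}{B}Q-\eta(Q-6T)\le75R\sqrt Q-\frac{\eta Q}2+6\eta T\le\frac{75^2R^2}{2\eta}+6\eta T.$$
Substituting $\eta$ proves the bound. □

By comparison, the example of Section 3.2.1 with $f_t(p)=|p-R/(2\sqrt B)|$ forces regret $RT/(2\sqrt B)$ on every deterministic learner, for every $B$.

## 4. LOWER BOUNDS

The following bounds hold for every randomized learner with $\|w_t\|_0\le B$, whatever its memory or running time.

**THEOREM 3.** *Let $d=2B$.*

*(a) If $B\le R^2/32$, there is a fixed stream, separated with margin one by some $u$ with $\|u\|_1=R$, on which*
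$$\mathbb EM\ge\frac T{14}\,e^{-32B^2/R^2}.$$

*(b) For every $B$, there is a fixed sequence of instances and 1-Lipschitz convex losses on which the expected regret against $\{\|u\|_1\le R\}$ is $\Omega(R\sqrt T+RT/B)$.*

PROOF. We use i.i.d. examples, from which a fixed sequence is obtained by averaging. Let $h=\mathbf 1/\sqrt d$ and $u=Rh/\sqrt d$. Write a $B$-sparse vector as $w=\alpha h+w_\perp$ with $w_\perp\perp h$. Cauchy–Schwarz on its support gives $\alpha^2\le\|w\|_2^2/2$, so
$$|\alpha|\le\|w_\perp\|_2.\tag{10}$$

(a) Put $\gamma=\sqrt d/R\le1/4$. Let $g$ be Gaussian on $h^\perp$ with covariance $I/(8d)$, conditioned on $\|g\|_2^2\le1/2$. Let $y$ be a random sign and $x=y(\gamma h+g)$. Then $\|x\|_2\le1$ and $yu^\top x=1$.

The zero classifier always errs. For $w\ne0$, let $g_1$ be the component of $g$ along $w_\perp$. By (10), $w$ errs whenever $g_1\le-\gamma$.

Before conditioning, consider the following two independent events.

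- The components other than $g_1$ have total squared norm at most $1/4$. By Markov's inequality, this has probability at least $1/2$.
- $g_1\in[-1/2,-\gamma]$. In standard units this interval has length at least one, and its distance from zero is $\beta=\gamma\sqrt{8d}=\sqrt{32}\,B/R$. Its probability is therefore at least $e^{-(\beta+1)^2/2}/\sqrt{2\pi}\ge e^{-\beta^2}/7$.

Together they imply both a mistake and the conditioning event. Since $w_t$ is independent of the current example, each trial is a mistake with probability at least $e^{-\beta^2}/14$.

(b) Let $g$ be uniform on the unit sphere of $h^\perp$. Put $x=(h+g)/\sqrt2$ and $f(p)=|p-R/\sqrt{2d}|$, so that $u$ has zero loss. By the symmetry of $g$,
$$\sqrt2\,\mathbb Ef(w^\top x)\ge\max\big\{|\alpha-R/\sqrt d|,\ \mathbb E|w_\perp^\top g|\big\}.$$
Representing $g$ as a normalized Gaussian and using (10) gives $\mathbb E|w_\perp^\top g|\ge|\alpha|\sqrt{2/(\pi d)}$. One of $|\alpha|$ and $|\alpha-R/\sqrt d|$ is at least $R/(2\sqrt d)$. Hence $\mathbb Ef(w^\top x)\ge R/(8B)$, and the regret is at least $RT/(8B)$.

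For the other term, let every $x_t$ be the first basis vector and let $f_t(p)=\pm p$ with independent fair signs. The learner has expected loss zero, while the best comparator has expected loss $-\Omega(R\sqrt T)$. The larger of the two bounds proves (b). □

By part (a), a budget $B\le\min\{R^2/32,\ R\sqrt{\ln T}/8\}$ forces $\sqrt T/14$ expected mistakes on a stream where the Perceptron makes at most $R^2$. For $T\ge R^5$, the ratio of these quantities is unbounded as $R$ grows. The budget in Theorem 1 therefore has the optimal order. Part (b) matches Theorem 2.

## 5. CONCLUSIONS

We determined, up to constant factors, how many features an online learner must store to match the Perceptron against an $\ell_1$-bounded separator. We also determined the minimax regret for Lipschitz losses under a feature budget. In both problems, a learner that forgets all but $O(B)$ features has the same worst-case guarantees, up to constants, as one that remembers everything and predicts with $B$ features. Randomization reduces the required budget by up to a square root. Our results are theoretical and the constants are not optimized, so the practical performance of the method remains to be tested.

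## 6. REFERENCES

[1] A. Aghazadeh, R. Spring, D. LeJeune, G. Dasarathy, A. Shrivastava, and R. G. Baraniuk. MISSION: Ultra large-scale feature selection using count-sketches. In *ICML*, 2018.

[2] O. Ben-Eliezer, R. Jayaram, D. P. Woodruff, and E. Yogev. A framework for adversarially robust streaming algorithms. In *PODS*, 2020.

[3] E. Cohen, G. Cormode, and N. Duffield. Don't let the negatives bring you down: Sampling from streams of signed updates. In *SIGMETRICS*, 2012.

[4] Y. Dagan, G. Kur, and O. Shamir. Space lower bounds for linear prediction in the streaming model. In *COLT*, 2019.

[5] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. In *NIPS*, 2015.

[6] C. Estan and G. Varghese. New directions in traffic measurement and accounting. In *SIGCOMM*, 2002.

[7] D. Foster, S. Kale, and H. Karloff. Online sparse linear regression. In *COLT*, 2016.

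[8] R. Gemulla, W. Lehner, and P. J. Haas. Maintaining Bernoulli samples over evolving multisets. In *PODS*, 2007.

[9] P. B. Gibbons and Y. Matias. New sampling-based summary statistics for improving approximate query answers. In *SIGMOD*, 1998.

[10] S. C. H. Hoi, J. Wang, P. Zhao, and R. Jin. Online feature selection for mining big data. In *BigMine*, 2012.

[11] J. Langford, L. Li, and T. Zhang. Sparse online learning via truncated gradient. *JMLR*, 10:777–801, 2009.

[12] J. Misra and D. Gries. Finding repeated elements. *Science of Computer Programming*, 2:143–152, 1982.

[13] A. B. J. Novikoff. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, 1962.

[14] B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning. In *FOCS*, 2023.

[15] S. Shalev-Shwartz, N. Srebro, and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization*, 20:2807–2832, 2010.

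[16] V. Srinivas, D. P. Woodruff, Z. Xu, and S. Zhou. Memory bounds for the experts problem. In *STOC*, 2022.

[17] K. S. Tai, V. Sharan, P. Bailis, and G. Valiant. Sketching linear classifiers over data streams. In *SIGMOD*, 2018.

[18] Y. Wu, S. C. H. Hoi, T. Mei, and N. Yu. Large-scale online feature selection for ultra-high dimensional sparse data. arXiv:1409.7794.

[19] T. Zhai, H. Wang, F. Koriche, and Y. Gao. Online feature selection by adaptive sub-gradient methods. In *ECML PKDD*, 2018.
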